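# Robust stability of sparse event-triggered nonlinear state estimation with and without a downlink

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the remote state estimation of a discrete-time nonlinear system by several sensors that do not hear each other and may transmit only their current measurements. The system is assumed to be exponentially detectable (i-IOSS) from all outputs together and to have Lipschitz outputs. All nodes know the model and the input, and the channel is ideal and synchronous. For a bounded state set, we show that every positive average transmission rate suffices for robust estimation without any feedback from the estimator. The error converges exponentially in the absence of disturbances, and disturbances of size $d$ cause an error of at most $d^{1-o(1)}$ as $d\to0$. Neither the loss in the gain nor the boundedness assumption can be removed. For every rate below one, there is a two-sensor system on a bounded set for which no deterministic scheme without feedback has a linear gain, and one on an unbounded set for which no such scheme has any gain. In contrast, if the estimator broadcasts one state estimate and one scalar, arbitrarily rarely, then an event-triggered moving horizon estimator is robustly globally exponentially stable at every positive rate, also on unbounded sets. The schemes establish what is achievable and are not computationally efficient.

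## I. INTRODUCTION

Moving horizon estimation (MHE) and full information estimation (FIE) reconstruct the state of a system by fitting a model trajectory to the measurements. Their robust stability for general nonlinear systems rests on a detectability condition, incremental input/output-to-state stability (i-IOSS) [1]–[3]. When the measurements come from battery-powered sensors, one would like to keep this guarantee while sending only a small fraction of them.

An event-triggered MHE (ET-MHE) scheme that sends a sequence of measurements at each event was proposed in [4]. Krauss, Lopez and Müller [5] reduced the packet to a single measurement and proved robust global exponential stability (RGES). Their trigger sees the whole output, and no bound on the number of events is given. It also uses a *downlink*: after each event, the estimator returns two state vectors and a scalar. Networks with several components are left open in [5].

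With one sensor, the downlink only saves computation, since the sensor could run a copy of the estimator. With several sensors it supplies information. A single sensor may be unable to detect the state, and it need not know the size of the estimation error.

Existing nonlinear multi-sensor designs reflect this difficulty. Scheres et al. [6] obtain input-to-state stability, but every sensor hears all packets and runs a copy of the observer. Petri et al. [7] use sensors that only transmit and obtain practical stability. They argue that asymptotic stability would require local copies of the observer [7, Remark 3]. Both works treat continuous-time plants with a given observer, and neither provides asymptotic convergence at an arbitrary prescribed rate. Benefits of feedback for particular architectures are studied in [8].

In this paper, we determine what the downlink is needed for. We consider exponentially i-IOSS systems with Lipschitz outputs and a known input, observed by any number of sensors over an ideal channel. Table I summarizes the results. Its positive entries hold for every such system and every positive average rate. Its negative entries hold, for every rate below one, for a suitable two-sensor system and all deterministic schemes.

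**Table I. Achievable disturbance gains**

| State set | Without a downlink | With a rarely used downlink |
|---|---|---|
| Bounded | Almost linear (Theorem 1), but in general not linear (Theorem 3a) | Linear (Theorem 2) |
| Unbounded | In general none (Theorem 3b) | Linear (Theorem 2) |

The main result is Theorem 1. The idea is that each sensor, acting alone, can cheaply prevent the error from passing through an arithmetic progression of logarithmic scales. If the sensors use coprime periods, these progressions have common members, which confine the error of the whole network.

Several ingredients are known. The trigger is a list version of the halving algorithm from online learning [9], [10]. The counting of scales is the ball-growing argument used for metric embeddings [11]. Event times carry information as in [12], and the downlink adapts a radius as in zooming quantizers [13]. The question is a worst-case analogue of distributed source coding [14], and the loss in the gain resembles the Hölder loss in projection theorems [15].

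Section II states the problem. Section III presents the scheme without a downlink, and Section IV proves its stability. Section V treats ET-MHE with a downlink. Section VI gives the example behind the negative results.

## II. PRELIMINARIES AND PROBLEM SETUP

Time intervals $[t_0,t_1)$ consist of integers. The Euclidean norm is $\|\cdot\|$, the cardinality of a set $Z$ is $\#Z$, and $\ln^+=\max\{\ln,0\}$. For $y=(y^1,\dots,y^N)$ we put $|y|=\max_i\|y^i\|$. Differences between two trajectories are written $\Delta x_t=x_t-\tilde x_t$, and likewise for other signals.

Consider the system with $N$ sensors

$$
x_{t+1}=f(x_t,u_t,w_t),\qquad y^i_t=h_i(x_t,u_t,w_t),\quad i=1,\dots,N. \tag{1}
$$

The state is $x_t\in\mathbb X\subseteq\mathbb R^n$, the known input is $u_t\in\mathbb U$, and $w_t\in\mathbb W$ collects process and measurement noise. We assume that $0\in\mathbb W$ and that $f$ maps into $\mathbb X$.

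**Assumption 1 (Exponential i-IOSS).** There are $c\ge1$ and $\eta\in(0,1)$ such that any two trajectories with the same input satisfy, for all $t\ge0$,

$$
\|\Delta x_t\|\le c\max\Big\{\eta^t\|\Delta x_0\|,\ \max_{l<t}\eta^{t-l}\|\Delta w_l\|,\ \max_{l<t}\eta^{t-l}|\Delta y_l|\Big\}.
$$

Up to the constants, this is equivalent to [5, Assumption 1], because a discounted sum is bounded by a multiple of the maximum with any slower discount. No detectability is required of an individual sensor.

**Assumption 2 (Lipschitz outputs).** There is $L\ge1$ such that, for all arguments and all $i$,

$$
\|h_i(x,u,w)-h_i(\tilde x,u,\tilde w)\|\le L\max\{\|x-\tilde x\|,\|w-\tilde w\|\}.
$$

Throughout, let $A=\max\{4,1/\eta,cL\}$ and $\lambda_0=\eta^{1/4}$. For two trajectories with the same input, set $g_t=\|\Delta x_t\|$ at their initial time, and afterwards

$$
g_{t+1}=\eta\max\{g_t,\|\Delta w_t\|,|\Delta y_t|\}. \tag{2}
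$$

Assumption 1 says that $\|\Delta x_t\|\le cg_t$. Together with Assumption 2, this gives

$$
\|\Delta x_t\|\le Ag_t,\qquad |\Delta y_t|\le A\max\{g_t,\|\Delta w_t\|\},\qquad g_{t+1}\le A\eta\max\{g_t,\|\Delta w_t\|\}. \tag{3}
$$

A *scheme* consists of deterministic rules for the sensors and the estimator. Sensor $i$ chooses $\gamma^i_t\in\{0,1\}$ from its own measurements and the inputs up to time $t$, and from the prior $\hat x_0\in\mathbb X$. If $\gamma_t^i=1$, it sends $y^i_t$. The estimator computes $\hat x_t$ from $\hat x_0$, the past inputs, and the packets sent before time $t$, whose senders and times it knows. There are no losses, delays or collisions, and the clock is common. In a scheme *with a downlink*, the sensors may also use broadcasts of the estimator.

**Definition 1 (Rate).** A scheme has rate $\varepsilon$ if there is $b_0\ge0$ such that $\sum_{l<t}\gamma^i_l\le\varepsilon t+b_0$ for all $i$, all $t$ and all trajectories.

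**Definition 2 (Gain).** A nondecreasing function $\omega:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is a gain of a scheme if there is $\lambda\in(0,1)$ such that, for all priors, trajectories and times,

$$
\|x_t-\hat x_t\|\le\omega(d_t),\qquad d_t:=\lambda^t\|x_0-\hat x_0\|+\sum_{l<t}\lambda^{t-l-1}\|w_l\|. \tag{4}
$$

The scheme is *RGES* if it has a linear gain. For $\theta\in(0,1)$, a gain is *$\theta$-almost linear* if $\omega(0)=0$ and, for some $C$ and all $d>0$,

$$
\omega(d)\le C\,d\,\exp\!\big(C(\ln^+(1/d))^\theta\big). \tag{5}
$$

This notion of RGES is equivalent to [5, Definition 1]. A linear gain is $\theta$-almost linear for every $\theta$.

## III. EVENT-TRIGGERED ESTIMATION SCHEME

Fix $\varepsilon\in(0,1)$ and an integer $\tau\ge2/\varepsilon$ with $A^{1/\tau}\le\eta^{-1/2}$. The times $t\equiv-1\pmod\tau$ are called *slots*. They are reserved for signalling. Define the scales

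$$
\rho_{k,t}=\eta^tA^{k+\lfloor t/\tau\rfloor},\qquad k\in\mathbb Z.
$$

Thus $\rho_{k,t+1}=A\eta\rho_{k,t}$ if $t$ is a slot, and $\rho_{k,t+1}=\eta\rho_{k,t}$ otherwise. Moreover,

$$
\eta^m\le\rho_{k,t+m}/\rho_{k,t}\le A\eta^{m/2}\qquad(m\ge0). \tag{6}
$$

### A. The block mechanism

The mechanism operates on a block $I=[t_0,t_0+T)$. Its parameters are a nonempty set $\mathbb S\subseteq\mathbb X$ contained in a ball of radius $R$, a resolution $\nu>0$, and positive integers $s,D_1,\dots,D_N$. Put $\delta=A^T\nu$. We describe sensor $i$ and mostly omit its index.

*Events.* Fix a maximal subset $Z_{t_0}\subseteq\mathbb S$ with pairwise distances greater than $\nu$. Comparing volumes gives $\#Z_{t_0}\le(1+2R/\nu)^n$. Let $\bar y_t(z)$ be the sensor's output on the undisturbed trajectory that starts from $z$ at time $t_0$. The sensor maintains a candidate set $Z_t$, and we write

$$
Z_t(y,r)=\{z\in Z_t:\|\bar y_t(z)-y\|\le r\}.
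$$

A value $y$ is *expected* at time $t$ if

$$
\#Z_t(y,\delta)\ge2^{-s}\,\#Z_t. \tag{7}
$$

An *event* occurs if $t$ is not a slot and $y_t$ is not expected. The sensor then transmits $y_t$ and sets $Z_{t+1}=Z_t(y_t,\delta)$. Otherwise $Z_{t+1}=Z_t$. A time that is neither a slot nor an event is *quiet*.

*Labels.* If $Z_t\ne\emptyset$, fix a maximal list of expected values with pairwise distances greater than $2\delta$, by a rule depending only on $t$, $Z_t$ and the inputs. The corresponding sets $Z_t(y,\delta)$ are disjoint, so the list has at most $2^s$ entries. The *label* of an expected value is the index of the first entry within distance $2\delta$. Two values with the same label differ by at most $4\delta$.

*Report.* Suppose that $Z_{t_0+T}\neq\emptyset$. A pair $(t,k)\in I\times\mathbb Z$ is *flagged* if $t$ is quiet and

$$
\rho_{k-1,t}\ge\delta,\qquad \#Z_t(y_t,\rho_{k+2,t})\ge2\,\#Z_t(y_t,\rho_{k-1,t}). \tag{8}
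$$

At the end of the block, the sensor selects a residue $a_i$ modulo $D_i$ that minimizes the number of flagged pairs with $k\equiv a_i$, taking the smallest in case of a tie. Its *report* consists of $a_i$, the times $t$ of these pairs, and the labels of $y_t$ at these times. If $Z_{t_0+T}=\emptyset$, the report is the residue $0$ with an empty list.

The sensor's *record* of the block consists of its event times, the measurements at these times, and the report. A trajectory is *covered* if $x_{t_0}\in\mathbb S$ and $\|w_t\|\le\nu$ on $I$.

**Lemma 1.** *Let Assumptions 1 and 2 hold and let $T<2^s$.*

1. *For arbitrary measurements, sensor $i$ has at most $1+\frac ns\log_2(1+2R/\nu)$ events.*
2. *Its report belongs to a fixed set of at most $D_i2^{6s^2T/D_i}$ elements.*
3. *Along a covered trajectory, $Z_{t_0+T}\ne\emptyset$.*

*Proof.* By (7), an event requires $Z_t\neq\emptyset$ and multiplies $\#Z_t$ by less than $2^{-s}$. Hence $m\ge1$ events imply $2^{s(m-1)}\le\#Z_{t_0}$, which proves 1).

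For 2), let $t$ be quiet and $Z_t\ne\emptyset$. For $r\ge\delta$, the function $r\mapsto\#Z_t(y_t,r)$ is nondecreasing, with values between $2^{-s}\#Z_t$ and $\#Z_t$. For $k$ in a fixed class modulo 3, the intervals $[\rho_{k-1,t},\rho_{k+2,t}]$ have disjoint interiors, so the function doubles on at most $s$ of those lying above $\delta$. There are thus at most $3sT$ flagged pairs in the block, and at most $3sT/D_i$ in the selected class. Pad the list with blanks to length $\lfloor3sT/D_i\rfloor$. Each entry has at most $T2^s+1\le2^{2s}$ possible values, which proves 2).

For 3), take $z\in Z_{t_0}$ with $\|z-x_{t_0}\|\le\nu$. By (3), $\|\bar y_t(z)-y_t\|\le A^T\nu=\delta$ on $I$. Therefore $z$ is never removed. ∎

### B. Choice of parameters

Let $p=9N+1$. For an integer $j$, we use

$$
s=j^3,\qquad D_i=1+i\,N!\,j^9,\qquad T=T_j:=j^p. \tag{9}
$$

The $D_i$ are pairwise coprime, by Gödel's classical argument. A common prime factor of $D_i$ and $D_{i'}$, $i\neq i'$, does not divide $N!j^9$. It therefore divides $i-i'$, and hence $N!$, a contradiction.

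The product $P=D_1\cdots D_N$ is $O(j^{9N})=o(T_j)$. For all sufficiently large $j$ we thus have

$$
T<2^s,\qquad A^{P+1}\lambda_0^T\le1, \tag{10}
$$

and, by Lemma 1, each report can be encoded by a word of $\beta_j:=7T_j/j^3$ bits. Only such $j$ are used below.

### C. The scheme without a downlink

Let $\mathbb X$ be bounded. Since the disturbance level is unknown, each sensor runs one *layer* for every $j\ge j_0$, where $j_0$ is fixed below. Layer $j$ applies the block mechanism with the parameters (9) and

$$
\mathbb S=\mathbb X,\qquad \nu=\nu_j:=A^{-j^{p+1}}
$$

on the blocks $[bT_j,(b+1)T_j)$, $b\ge1$. Only finitely many layers are active at any time.

Number the slots $1,2,\dots$. If $2^\ell\le j<2^{\ell+1}$, layer $j$ *owns* the slots whose numbers are congruent to $2^\ell+2^{\ell+1}(j-2^\ell)$ modulo $2^{2\ell+1}$. Different layers own disjoint sets of slots. Every block of layer $j$ contains at least $\lfloor T_j/(2\tau j^2)\rfloor$ slots owned by that layer, which is at least $\beta_j$ for large $j$.

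By Lemma 1, layer $j$ has at most $C_0T_j/j^2$ events per block, with $C_0$ independent of $j$. Choose $j_0$ so that all the above requirements hold for $j\ge j_0$ and

$$
C_0\sum_{j\ge j_0}j^{-2}\le\varepsilon/2. \tag{11}
$$

**Algorithm 1** (sensor $i$ at time $t$)

1. If $t$ is not a slot, update all active layers. Transmit $y^i_t$ if at least one of them has an event.
2. If $t$ is the $m$-th slot owned by layer $j$ in its block $b\ge2$, and $m\le\beta_j$, transmit $y^i_t$ exactly when bit $m$ of that layer's report on block $b-1$ equals one.
3. In all other cases, remain silent.

The reports are thus conveyed by transmission times alone. The estimator is an FIE with the cost

$$
J_t=\lambda^t\|\hat x_{0|t}-\hat x_0\|+\sum_{l<t}\lambda^{t-l-1}\|\hat w_{l|t}\|, \tag{12}
$$

where $\lambda$ is given by Lemma 3 below. A trajectory of (1) with the known input is *feasible* if Algorithm 1, applied to its outputs, reproduces all transmissions and silences on $[0,t)$. If the infimum of $J_t$ over feasible trajectories is positive, $\hat x_t$ is the endpoint of one whose cost is at most twice the infimum. If it is zero, $\hat x_t$ is the undisturbed prediction from $\hat x_0$.

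## IV. STABILITY ANALYSIS

We first show that two trajectories with the same records approach each other, although most of their outputs are never transmitted.

**Lemma 2.** *Let Assumptions 1 and 2 hold, and use parameters (9) satisfying (10). Consider two trajectories with the same input, starting at or before $t_0$. Suppose that one of them is covered and that every sensor has the same record of $I$ for both. Then, with $\bar w=\max_{t\in I}\|\Delta w_t\|$,*

$$
g_{t_0+T}\le\max\{\lambda_0^Tg_{t_0},\ A^T\bar w,\ A^{3T}\nu\}. \tag{13}
$$

*Proof.* For each sensor, the two trajectories produce the same sets $Z_t$ and the same residue $a_i$. The sets are nonempty by Lemma 1. Put

$$
G=\max\{g_{t_0},\ \eta^{-T}\bar w,\ A\eta^{-T}\delta\}>0.
$$

By the Chinese remainder theorem, any $P$ consecutive integers contain a $k$ with $k\equiv a_i\pmod{D_i}$ for all $i$. Choose such a $k$ with $G\le\rho_{k,t_0}<A^PG$. By (6),

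$$
\rho_{k,t}\ge\max\{\bar w,A\delta\}\qquad(t\in I). \tag{14}
$$

We prove by induction that $g_t\le\rho_{k,t}$ for $t_0\le t\le t_0+T$. This holds at $t_0$. Suppose it holds at $t\in I$. If $t$ is a slot, then (3) and (14) give $g_{t+1}\le A\eta\rho_{k,t}=\rho_{k,t+1}$.

If $t$ is not a slot, then by (2) it suffices to show that $|\Delta y_t|\le\rho_{k,t}$. Suppose otherwise. By (3), the two measurements $y,\tilde y$ of some sensor $i$ satisfy

$$
\rho_{k,t}<\|y-\tilde y\|\le\rho_{k+1,t}. \tag{15}
$$

Since the records agree and $y\ne\tilde y$, the time $t$ is quiet for both trajectories. By (15) and $A\ge4$, the sets $Z_t(y,\rho_{k-1,t})$ and $Z_t(\tilde y,\rho_{k-1,t})$ are disjoint. Their union is contained in each of $Z_t(y,\rho_{k+2,t})$ and $Z_t(\tilde y,\rho_{k+2,t})$. Moreover, $\rho_{k-1,t}\ge\delta$ by (14).

Hence $(t,k)$ is flagged for the trajectory with the smaller of the two disjoint sets. As $k\equiv a_i$, the time $t$ appears in the common report. Thus $y$ and $\tilde y$ have the same label, and $\|y-\tilde y\|\le4\delta\le\rho_{k,t}$. This contradicts (15) and completes the induction.

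Finally, (6) and (10) give $g_{t_0+T}\le A^{P+1}\eta^{T/2}G\le\lambda_0^TG$. Since $\eta^{-1}\le A$ and $\delta=A^T\nu$, this implies (13). ∎

The next lemma combines the layers into a detectability property of the transmitted data.

**Lemma 3.** *Let Assumptions 1 and 2 hold, let $\mathbb X$ be bounded, and put $\theta=p/(p+1)$. There are $\lambda\in(0,1)$ and $C$ with the following property. If two trajectories with the same input produce the same transmissions on $[0,t)$ under Algorithm 1, then*

$$
\|\Delta x_t\|\le C\,d\,\exp\!\big(C(\ln^+(1/d))^\theta\big) \tag{16}
$$

*for every $d>0$ with*

$$
d\ge\bar d_t:=\lambda^t\|\Delta x_0\|+\sum_{l<t}\lambda^{t-l-1}(\|w_l\|+\|\tilde w_l\|).
$$

*Proof.* **Step 1: one layer.** The two trajectories have the same records of every block $b$ of layer $j$ with $(b+2)T_j\le t$. Indeed, their candidate sets agree at the start of the block. At a time with a transmission, the measurements agree, so the event decision and the update agree. At a time without a transmission, neither trajectory has an event. The reports agree because the transmissions in the slots of block $b+1$ agree.

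Suppose that $\|w_l\|+\|\tilde w_l\|\le\nu_j$ on $[t',t)$. The blocks $b\ge1$ with $bT_j\ge t'$ and $(b+2)T_j\le t$ are consecutive, and they contain all but at most $3T_j$ times of $[t',t)$. By Lemma 2, each of them maps $g$ to at most $\max\{\lambda_0^{T_j}g,A^{3T_j}\nu_j\}$. By (3), each remaining step multiplies $\max\{g,\nu_j\}$ by at most $A$. Using $\lambda_0^{-1}\le A$, we obtain

$$
g_t\le A^{6T_j}\max\{\lambda_0^{t-t'}g_{t'},\ \nu_j\}. \tag{17}
$$

**Step 2: all layers.** Put $\bar g=A\max\{1,\operatorname{diam}\mathbb X\}$. Choose a positive integer $K$ with

$$
\lambda_0^K\le A^{-(p+7)},\qquad \lambda_0^K\bar g\le\nu_{j_0},
$$

and set $\lambda=A^{-1/K}$. Then $\lambda\ge\lambda_0\ge\eta$. We prove by induction on $j\ge j_0$ that, whenever the transmissions agree on $[0,t)$,

$$
\bar d_t\le\nu_{j+1}\quad\Longrightarrow\quad g_t\le A^{6T_j}\nu_j. \tag{18}
$$

Let $t'=\max\{0,t-KT_j\}$. The number $\bar d_{t'}$ and the numbers $\|w_l\|+\|\tilde w_l\|$, $l\in[t',t)$, are all at most

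$$
\lambda^{-KT_j}\bar d_t\le A^{T_j}\nu_{j+1}\le\nu_j.
$$

By (17), it remains to show that $\lambda_0^{t-t'}g_{t'}\le\nu_j$. If $t'=0$, this follows from $g_0=\bar d_0$. Otherwise $t-t'=KT_j$, and there are two cases.

- If $j=j_0$, then $\eta^{t'-l}\|\Delta w_l\|\le\bar d_{t'}\le1$ for $l<t'$. Also, $|\Delta y_l|\le L\max\{\operatorname{diam}\mathbb X,\|\Delta w_l\|\}$. Hence $g_{t'}\le\bar g$.
- If $j>j_0$, the induction hypothesis at time $t'$ gives $g_{t'}\le A^{6T_{j-1}}\nu_{j-1}\le A^{(p+7)T_j}\nu_j$. Here we used $j^{p+1}-(j-1)^{p+1}\le(p+1)T_j$.

In both cases, the choice of $K$ gives the required inequality.

**Step 3: the gain.** If $d>\nu_{j_0+1}$, then (16) follows for large $C$ from the boundedness of $\mathbb X$. Otherwise, choose $j\ge j_0$ with $\nu_{j+2}<d\le\nu_{j+1}$. By (3) and (18),

$$
\|\Delta x_t\|\le A^{6T_j+1}\frac{\nu_j}{\nu_{j+2}}\,d\le A^{C_1T_j}d,
$$

where $C_1$ depends only on $p$. Since $\ln(1/d)\ge j^{p+1}$, we have $T_j\le(\ln(1/d))^\theta$. This proves (16). ∎

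**Theorem 1 (Robust stability without a downlink).** *Let Assumptions 1 and 2 hold and let $\mathbb X$ be bounded. For every $\varepsilon\in(0,1)$, Algorithm 1 with the estimator (12) satisfies*

$$
\sum_{l<t}\gamma^i_l\le\varepsilon t
$$

*for all $i$, all $t$ and all trajectories, and it has a $\theta$-almost linear gain with $\theta=1-\frac1{9N+2}$. In particular, for every $\kappa\in(0,1)$ there is $C_\kappa$ such that*

$$
\|x_t-\hat x_t\|\le C_\kappa\Big(\lambda^t\|x_0-\hat x_0\|+\sum_{l<t}\lambda^{t-l-1}\|w_l\|\Big)^{\kappa}. \tag{19}
$$

*Proof.* There are at most $t/\tau\le\varepsilon t/2$ slots in $[0,t)$. At most $t/T_j$ blocks of layer $j$ begin before time $t$. By (11), all layers together have at most $\varepsilon t/2$ events in $[0,t)$. This proves the rate bound.

The true trajectory is feasible and has cost $d_t$. If $d_t=0$, the infimum is zero and $\hat x_t=x_t$. Let $d_t>0$. A feasible trajectory of cost at most $2d_t$, paired with the true one, has $\bar d_t\le3d_t$. Its endpoint therefore satisfies (16) for every $d\ge3d_t$.

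If the infimum is positive, this applies to $\hat x_t$. If it is zero, it applies to the tail of a minimizing sequence. The endpoints of that sequence converge to the undisturbed prediction by (3), so the bound again holds for $\hat x_t$.

Define $\omega(d')$ as the infimum of the right-hand side of (16) over all positive $d\ge3d'$. This is a $\theta$-almost linear gain. Finally, (19) follows from (5) if $d_t\le1$, and from the boundedness of $\mathbb X$ otherwise. ∎

Theorem 1 needs no bound on the disturbances. The error converges to zero when they vanish asymptotically, and it does so exponentially when they stop.

**Remark 1.** The rate is an average, and no minimum inter-event time is claimed. The sensors' memory grows with the number of active layers. If only the layers $j\le j_1$ are run, they store a bounded window of data, and the same proof gives the error bound with $d_t$ replaced by $\max\{d_t,\nu_{j_1+1}\}$.

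## V. ET-MHE WITH A DOWNLINK

With a downlink, the estimator can tell the sensors where to place their candidates and at which resolution. A single layer then suffices, and $\mathbb X$ may be unbounded.

Use (9) with one large $j$, and write $T=T_j$ and $\beta=\beta_j$. Since $\beta=o(T)$, we may assume that

$$
A^{N\tau+\beta+1}\lambda_0^T\le\tfrac14,\qquad\text{and hence}\qquad A^{N\tau+\beta+1}\le\tfrac14A^T. \tag{20}
$$

Time is divided into cycles of length $T+\beta$. At the start $t_0$ of a cycle, the estimator broadcasts $\hat x_{t_0}$ and a radius $r\ge0$. Initially $r=0$. Within the cycle, $\hat x_t$ is the undisturbed prediction from $\hat x_{t_0}$. On $I=[t_0,t_0+T)$, define the residuals

$$
\varrho^i_t=\eta^{-(t-t_0)}\|y^i_t-h_i(\hat x_t,u_t,0)\|.
$$

A time $t\in I$ is a *peak* of sensor $i$ if $\varrho^i_t>\varrho^i_l$ for all $l\in[t_0,t)$. Each sensor follows two rules.

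1. If $r>0$, it runs the block mechanism on $I$ with $\mathbb S=\{x\in\mathbb X:\|x-\hat x_{t_0}\|\le r\}$ and $\nu=A^{-4T}r$. It signals its report by transmission or silence in the last $\beta$ steps of the cycle.
2. It splits $I$ into intervals of length $\tau$, the last possibly shorter. In each interval that contains a peak, it transmits at the first one.

The estimator recovers the records by going through $I$ in order and testing the samples received outside slots with (7). It also computes $E$, the largest residual of any sample received during $I$.

If $r>0$, it solves the MHE feasibility problem of finding a covered trajectory on $I$ that reproduces all $N$ records. If there is one, the next estimate is its endpoint, propagated for $\beta$ undisturbed steps, and the next radius is $r'=r/2$. If there is none, or if $r=0$, the estimator continues the undisturbed prediction and sets $r'=E$.

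**Theorem 2 (RGES with a downlink).** *Let Assumptions 1 and 2 hold and let $\varepsilon\in(0,1)$. For sufficiently large $j$, this scheme has rate $\varepsilon$, its broadcasts are at least $1/\varepsilon$ steps apart, and it is RGES.*

*Proof.* By Lemma 1, the number of transmissions per sensor and cycle is at most

$$
1+nj^{-3}\log_2(1+2A^{4T})+\beta+T/\tau+1\le\varepsilon T/2+o(T).
$$

This proves the first two claims for large $j$.

Let $e$ and $e'$ be the error norms at the start of a cycle and of the next one. Let $\bar w$ be the largest disturbance norm in the cycle, and put $m=\max\{e,r\}$.

Suppose that a feasible trajectory is found. Apply Lemma 2 to it and the true trajectory, with $g_{t_0}\le2m$ and $\|\Delta w_t\|\le\bar w+\nu$. This gives $g_{t_0+T}\le2\max\{\lambda_0^Tm,A^T\bar w\}$. By (3) and (20),

$$
e'\le\max\{m/2,\ A^{2T}\bar w\}. \tag{21}
$$

Otherwise, compare the true trajectory with the undisturbed prediction, and put

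$$
q_t=\max\Big\{e,\ E,\ \eta^{-T}\bar w,\ \max_{i,\ t_0\le l<t}\varrho^i_l\Big\}.
$$

By (2), $g_t\le\eta^{t-t_0}q_t$. By (3), $q_{t+1}\le Aq_t$. If $q_{t+1}>q_t$, then $t$ is a peak of some sensor with residual greater than $E$. Such a peak lies in the last interval of rule 2 that contains a peak of this sensor, since otherwise a larger residual would have been transmitted later. Hence $q_t$ increases at most $N\tau$ times, and $g_{t_0+T}\le A^{N\tau}\eta^Tq_{t_0}$. Using (3) and (20), we obtain

$$
e'\le\max\{e/2,\ E/2,\ A^{2T}\bar w\},\qquad E\le A^{2T}\max\{e,\bar w\}. \tag{22}
$$

Define $\Phi=r$ if $e\le r$, and $\Phi=2A^{2T}e$ if $e>r$. Then $m\le\Phi\le2A^{2T}m$. We claim that the next value satisfies

$$
\Phi'\le\max\{\Phi/2,\ 2A^{8T}\bar w\}. \tag{23}
$$

If $\bar w\ge A^{-4T}m$, then $e',r'\le A^{6T}\bar w$ by (21) and (22), and (23) follows. Now let $\bar w<A^{-4T}m$, so that $m>0$ and $A^{2T}\bar w\le m/2$. There are three cases.

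- If $e\le r$, the true trajectory is covered, so the MHE problem is feasible. By (21), $e'\le r/2=r'$, and thus $\Phi'=\Phi/2$.
- If $e>r$ and a feasible trajectory is found, then $e',r'\le e/2$, and thus $\Phi'\le\Phi/2$.
- If $e>r$ and none is found, then $r'=E\le A^{2T}e=\Phi/2$. This proves (23) if $e'\le r'$. If $e'>r'$, then (22) forces $e'\le e/2$, which again proves (23).

Initially $\Phi\le2A^{2T}\|x_0-\hat x_0\|$. By (3), the error within a cycle is at most $A^{T+\beta+1}$ times the maximum of $e$ and the disturbance norms since $t_0$. Iterating (23) therefore gives (4) with a linear gain and $\lambda=2^{-1/(T+\beta)}$. ∎

For $N=1$, the sensor can compute the broadcasts itself. An obstruction to RGES without a downlink therefore requires at least two sensors.

## VI. EXAMPLE: LIMITS WITHOUT A DOWNLINK

Let $\alpha\ge1$ be an integer, let $\mathbb K$ be $[0,1]$ or $[0,\infty)$, and let $\Pi$ be the projection onto $\mathbb K$. The state is $x=(\xi,\zeta,\phi)\in\mathbb K^3$, the input $u\in\mathbb K^2$ satisfies $0<u^1\le u^2$, and $w\in\mathbb R^2$. Superscripts on $u$, $w$ and $y$ denote components. Consider

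$$
\begin{aligned}
\xi^+&=\Pi\big(\tfrac12\xi+(2^\alpha-\tfrac12)\psi+w^1\big), &\qquad y^1&=\psi+u^1\sin(2\pi\phi/u^2)+w^2,\\
\zeta^+&=\operatorname{dist}(3\zeta,\,2u^1\mathbb Z), & y^2&=(\zeta,\phi),\\
\phi^+&=\phi, & \psi&:=\min\{\xi,\max\{0,3\zeta-u^1\}\}.
\end{aligned} \tag{24}
$$

Assumption 2 holds because $u^1\le u^2$. Furthermore,

$$
|\Delta\psi|\le|\Delta y^1|+2\pi\|\Delta y^2\|+|\Delta w^2|.
$$

Hence $\|\Delta x^+\|\le\frac12\|\Delta x\|+C\max\{\|\Delta w\|,|\Delta y|\}$ for some $C$, and Assumption 1 holds with $\eta=3/4$.

The variable $\zeta$ acts as a switch. If $\zeta\le u^1/3$, then $\xi$ is invisible and is halved. If $\zeta\ge2u^1/3$ and $\xi\le u^1$, then $\xi$ is visible in $y^1$ and is multiplied by $2^\alpha$. Sensor 1 should sample at the visible times, but the sine term prevents it from recognizing them.

For the lower bounds, we allow every packet to carry $B\ge0$ additional bits chosen causally by its sensor. Put $\chi=\alpha-(\alpha+1)\varepsilon$.

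**Lemma 4.** *Let $\varepsilon\in(0,1)$, and let a scheme without a downlink for (24) have gain $\omega$ with discount $\lambda$. For an integer $T$ with $2^T\ge9/(1-\lambda)$, put*

$$
Q=2^{(B+3)T},\qquad M=2^{(B+\alpha+4)T},\qquad H=\lceil\ln M/\ln(1/\lambda)\rceil.
$$

*Let $a>0$ satisfy $aM^H\in\mathbb K$, and put $\bar\sigma=2^{-\alpha T}a$. Suppose that*

$$
2\omega(3\sigma)<2^{\chi T}\sigma\qquad\text{for all }\sigma\in[\bar\sigma/Q,\bar\sigma]. \tag{25}
$$

*Then there is a trajectory with $x_t\equiv0$ and $\|w_t\|\le a$ along which $\liminf_{t\to\infty}\frac1t\sum_{l<t}\gamma^1_l>\varepsilon$.*

*Proof.* Fix $\hat x_0=0$ and the input $u_t=(a,aM^{1+(t\bmod H)})$. The actions of sensor 1 then depend only on its own data. Choose $t_*\ge H$ such that $\lambda^{t_*}\|x_0\|\le\bar\sigma/Q$ for all $x_0\in\{0\}\times[0,a]\times[0,aM^H]$.

We claim that every data sequence in $[0,a]^{t_0}$, with $t_0\ge t_*$, has a continuation in $[0,a]^T$ on which sensor 1 transmits more than $\varepsilon T$ times. This implies the lemma. Indeed, concatenating such continuations gives an infinite sequence with lower transmission frequency at least $(\lfloor\varepsilon T\rfloor+1)/T$. Measurement noise alone generates this sequence when $x_t\equiv0$.

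Suppose that the claim fails for some data on $[0,t_0)$, and put $t_1=t_0+T$.

**Step 1: two continuations with the same transmissions.** Consider the continuations $\frac aMv$ with $v\in\{1,\dots,M\}^T$. Classify them by their transmission times and additional bits. There are at most $2^{(B+1)T}$ classes, so some class $\mathcal C$ has at least $2^{-(B+1)T}M^T$ elements. Let $S\subseteq[0,T)$ be its set of transmission times relative to $t_0$. By assumption, $\#S\le\varepsilon T$.

Set $\mu_0=1$. For $l\in S$, set $\mu_{l+1}=\mu_l/2$ and $q_l=0$. For $l\in[0,T)\setminus S$, set $\mu_{l+1}=2^\alpha\mu_l$ and $q_l=2^T\mu_l$. The entries of $q$ are integers in $[0,2^{(\alpha+1)T}]$, and

$$
\mu_T=2^{\alpha T-(\alpha+1)\#S}\ge2^{\chi T}.
$$

The $Q$ translates $\mathcal C+kq$, $0\le k<Q$, lie in $\{1,\dots,2M\}^T$. Their total size is at least $4^TM^T$, so two of them intersect. Hence there are $v,v'\in\mathcal C$ with $v'-v=kq$ and $1\le k<Q$. Put

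$$
\sigma=k\,2^Ta/M\in[\bar\sigma/Q,\bar\sigma].
$$

The two continuations agree on $S$ and differ by $\sigma\mu_l$ at $l\notin S$. Sensor 1 sends identical packets for them.

**Step 2: two trajectories with small disturbances.** Let $Y_t$, $t<t_1$, be the given data followed by $\frac aMv$. The map $\zeta\mapsto\zeta^+$ sends each of $[0,a/3]$ and $[2a/3,a]$ onto $[0,a]$. We can therefore choose $\zeta_0\in[0,a]$ so that $\zeta_{t_0+l}$ lies in the first interval for $l\in S$ and in the second for $l\in[0,T)\setminus S$.

Next, let $\phi=a\sum_{\ell<H}c_\ell M^\ell$ with digits $c_\ell\in\{0,\dots,M-1\}$. If $t\equiv\ell\pmod H$, the fractional part of $\phi/u^2_t$ lies in $[c_\ell/M,(c_\ell+1)/M)$. Each residue occurs once in $[t_1-H,t_1)$. We can thus choose the digits so that

$$
w^2_t:=Y_t-a\sin(2\pi\phi/u_t^2)
$$

satisfies $|w^2_t|\le2\pi a/M$ on this interval. At earlier times, $|w_t^2|\le2a$. Since $\lambda^H\le1/M$,

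$$
\sum_{t<t_1}\lambda^{t_1-t-1}|w^2_t|\le\frac{(2\pi+2)a}{(1-\lambda)M}\le\frac{2^Ta}{M}\le\sigma. \tag{26}
$$

Start two trajectories at $(0,\zeta_0,\phi)$, both with this measurement noise. In the first, let $w^1\equiv0$. Then $\xi\equiv0$, and sensor 1 sees $Y$. In the second, let $w^1_{t_0-1}=\sigma$ and $w^1_t=0$ otherwise. Since $\sigma\mu_l\le a$ for $l\le T$, we have $\xi_{t_0+l}=\sigma\mu_l$. Sensor 1 thus sees the same past followed by $\frac aMv'$.

Sensor 2 sees the same data on both trajectories. The estimator therefore returns the same $\hat x_{t_1}$, while the states differ by $\sigma\mu_T\ge2^{\chi T}\sigma$. By (26) and the choice of $t_*$, both trajectories have $d_{t_1}\le3\sigma$. Hence $2^{\chi T}\sigma\le2\omega(3\sigma)$, contradicting (25). ∎

**Theorem 3 (Limits without a downlink).** *Consider system (24) and deterministic schemes without a downlink whose packets may carry $B$ additional bits. Let $\varepsilon\in(0,1)$.*

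*(a) If $\mathbb K=[0,1]$ and $\varepsilon<\alpha/(\alpha+1)$, no scheme of rate $\varepsilon$ has a $\theta$-almost linear gain with $\theta<1/2$. In particular, none is RGES.*

*(b) If $\mathbb K=[0,\infty)$ and $\varepsilon<(\alpha-B-3)/(\alpha+1)$, no scheme of rate $\varepsilon$ has any gain.*

*(c) For either choice of $\mathbb K$ and every $\varepsilon>\alpha/(\alpha+1)$, there is a time-triggered RGES scheme of rate $\varepsilon$ that uses no additional bits.*

*Statements (a) and (b) hold even if sensor 2 may transmit at every step.*

*Proof.* For (a), suppose that such a gain exists, and take $a=M^{-H}$ in Lemma 4. Both $\ln M$ and $H$ are $O(T)$. Every $\sigma$ in (25) is at least $M^{-H-1}$, so $\ln(1/\sigma)=O(T^2)$. By (5),

$$
2\omega(3\sigma)\le\sigma\exp(O(T^{2\theta})).
$$

Since $\chi>0$ and $2\theta<1$, condition (25) holds for large $T$. Lemma 4 then contradicts the rate bound of sensor 1.

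For (b), take $a=2^{\alpha T}$, so that $\bar\sigma=1$. The left-hand side of (25) is at most $2\omega(3)$. The right-hand side is at least $2^{(\chi-B-3)T}$, which tends to infinity. Lemma 4 again gives a contradiction.

For (c), let sensor 2 transmit only at $t=0$. This determines $\zeta_t$ and $\phi$ for all $t$. Let sensor 1 transmit when $\lfloor\varepsilon(t+1)\rfloor>\lfloor\varepsilon t\rfloor$. The estimator propagates the undisturbed equation for $\xi$, replacing $\psi$ by $y^1-u^1\sin(2\pi\phi/u^2)$ at the sampling times.

Up to an additive term of at most $2^{\alpha+1}\|w_t\|$, the error is multiplied by at most $1/2$ at sampling times and by at most $2^\alpha$ otherwise. Any $\ell$ consecutive steps contain at least $\varepsilon\ell-1$ samples. The product of the factors over these steps is thus at most $2^{\alpha+1}2^{\chi\ell}$. Since $\chi<0$, the scheme is RGES. ∎

Both thresholds in (a) and (b) tend to one as $\alpha\to\infty$, which gives the negative entries of Table I. For the bounded example, the infimal rate for RGES without a downlink is exactly $\alpha/(\alpha+1)$, and event-triggering does not improve on a fixed schedule. Yet the infimal rate for the same system is zero if one accepts a $\frac{19}{20}$-almost linear gain (Theorem 1), or if one adds a rarely used downlink (Theorem 2).

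## VII. CONCLUSION

For exponentially i-IOSS systems with Lipschitz outputs and a bounded state set, sensors that know the model and the input but receive no messages can support robust estimation at every positive average rate over an ideal channel. The price is a subpolynomial factor in the gain. In general this factor cannot be made constant, and on unbounded state sets robust estimation may fail altogether. A rare broadcast of one estimate and one scalar removes both obstructions.

Three questions remain open. The best exponent $\theta$ in (5) that is attainable for all such bounded systems with $N\ge2$ sensors is only shown to lie between $1/2$ and $1-1/(9N+2)$. We do not know whether the average rate in Theorem 1 can be replaced by a prescribed minimum inter-event time. Finally, the candidate sets and constants used here are very large, and efficient versions for structured models would be of practical interest.
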